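\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\slide}{\textsc{slide}_f}
\newcommand{\regular}{\textsc{regular}}
\newcommand{\sm}[1]{\langle #1\rangle}
\newcommand{\lt}{\mathord{<}}
\newcommand{\gt}{\mathord{>}}
\newcommand{\eq}{\mathord{=}}

\begin{document}

\title{Classifying Automata to Get a Trichotomy\\
for Sliding Constraints Combined\\ with a Regular Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a sequence of $n$ variables subject to a \regular{} constraint, and a
fixed automaton, possibly with an additive counter, that computes a result on
windows of the sequence. Each result is a variable with its own domain. We
divide all such automata into three decidable types. For the first, domain
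consistency takes polynomial time for any set of windows. For the second, it
takes polynomial time for the sliding windows of one size $m$, and is NP-hard
for two sizes. For the third, it is NP-hard for one size, and decision diagrams
can require size $2^{\Omega(m)}$.
\end{abstract}

\section{Introduction}

Two kinds of sequence constraints have well-known complete propagators:
those given by an automaton reading the whole sequence, such as
\regular{}~\cite{BCP,Pesant}, and those bounding a count in every sliding
window, such as \textsc{among\_seq}~\cite{HPRS,MNQW}. Beldiceanu, Carlsson,
Quimper and Restrepo~\cite{BCQR} pointed out that a sliding automaton
constraint was missing. They introduced one for time-series constraints with
the \texttt{Sum} aggregator and, by classifying patterns and features, obtained
linear checkers and reformulations. This leaves the question that matters
during search: for which automata can all unsupported values be removed in
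polynomial time?

Earlier work gives a few points of the answer. Bessiere et al.~\cite{SLIDE}
propagate any constraint slid over windows of size $m$ in time exponential in
$m$, and prove NP-hardness when the slid constraint is part of the instance.
Bergman, Cire and van Hoeve~\cite{BCH} prove NP-hardness for
\textsc{among\_seq} combined with a decision diagram. Ganardi et
al.~\cite{GHLMS} classify regular languages by the memory needed to monitor a
sliding window on a known stream. Their classes differ from the ones needed
here: testing the first letter of a window takes linear memory, but is trivial
to propagate. The following example shows what has to be explained.

\begin{example}\label{ex:intro}
Take a sequence over $\{\lt,\eq,\gt\}$ subject to a \regular{} constraint, and
let one Boolean variable per window tell whether the whole window matches a
pattern from~\cite{BCQR}.
\begin{itemize}
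\item For \texttt{Plateau}, $\lt\eq^*\gt$, complete propagation is polynomial,
whatever windows are used.
\item For \texttt{Peak}, $\lt(\lt|\eq)^*(\gt|\eq)^*\gt$, it is polynomial for
one window size and NP-hard for two.
\item For \texttt{IncSeq}, $\lt(\lt|\eq)^*\lt\,|\,\lt$, it is NP-hard for one
window size.
\end{itemize}
\end{example}

\paragraph{Contributions and methodology}
We prove that these are the only three behaviours.
\begin{itemize}
\item Theorem~\ref{thm:main} assigns a decidable type to every function computed
by a finite automaton or by an automaton with an additive counter, and gives the
complexity of each type in the presence of a \regular{} constraint.
\item For the first two types and one window size, it gives a polynomial-size
reformulation that achieves domain consistency. For the second type, no small
automaton reading the variables from left to right can do this.
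\item Over the values $1,\dots,d$ with $d\geq3$, all the \texttt{Sum} constraints
of~\cite{BCQR} have the third type. The reason is the prefix--suffix equation
on which their linear checker is based.
\end{itemize}
We proceed as follows.
\begin{itemize}
\item We define a \emph{link}, a finite witness that a window can transmit a bit
from one of its ends to the other.
\item When links can be chained in a cycle, we use them to copy a truth
assignment along the sequence.
\item When they cannot, we use Ramsey's theorem to separate every sequence into
small zones that share only logarithmically many bits. The position of the
zones depends on the solution, and the reformulation guesses it.
\end{itemize}
The classification concerns a sliding constraint \emph{together with} a
constraint on the whole sequence, and it lets each window have its own result
domain. Both points matter. Without the first, some automata of the third type
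become tractable (Example~\ref{ex:parity}). Without the second, the existence of
a polynomial-size reformulation by a decision diagram is undecidable
(Appendix~\ref{app:uniform}).

Section~\ref{sec:back} fixes the notation, Section~\ref{sec:prop} defines the
three types, and Section~\ref{sec:slide} proves the classification and applies
it to time series.

\section{Background}\label{sec:back}

\paragraph{Regular functions}
Let $\Sigma$ be a finite alphabet, $M$ a finite monoid, $\eta:\Sigma^*\to M$ a
morphism and $\gamma:M\times\Sigma\times M\to\mathbb{Z}$. We call $\eta(w)$ the
\emph{image} of the word $w$. For $w=w_1\dots w_k$ and $\lambda,\rho\in M$, put
\[
\gamma(\lambda,w,\rho)=\sum_{i=1}^{k}
\gamma\bigl(\lambda\,\eta(w_1\dots w_{i-1}),\;w_i,\;\eta(w_{i+1}\dots w_k)\,\rho\bigr).
\]
The function $f(w)=\gamma(1,w,1)$ is called \emph{regular}. Thus each letter
contributes an amount that depends on regular properties of what precedes and
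follows it. These are the additive regular functions of~\cite{AR}, written as
bimachines. Directly from the definition,
\begin{equation}\label{eq:split}
\gamma(\lambda,uv,\rho)=\gamma(\lambda,u,\eta(v)\rho)+\gamma(\lambda\eta(u),v,\rho).
\end{equation}

The counter automata of~\cite{BFPV} compute regular functions: take the
transition monoid for $M$. So does any finite automaton that outputs a value
$o(\eta(w))$ on non-empty words $w$. Adjoin a new identity if needed so that
$o(1)=0$, and put $\gamma(\lambda,a,\rho)=o(\lambda\eta(a))-o(\lambda)$. We
always present such \emph{finite-state} functions in this way.

\paragraph{Summaries}
The \emph{summary} $\sm{w}$ consists of $|w|$, $\eta(w)$ and the table
$(\lambda,\rho)\mapsto\gamma(\lambda,w,\rho)$. It determines $f(w)$. For a
finite-state function, it amounts to the length and the image.
By~\eqref{eq:split}, $\sm{u}$ and $\sm{v}$ determine $\sm{uv}$, which we also
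write $\sm{u}\sm{v}$. Words of length at most $k$ have $O(k^{|M|^2+1})$
summaries, which can be listed in polynomial time by induction on the length.

\paragraph{Diagrams}
A \emph{diagram} is an acyclic graph with a source and a sink. Each arc is
unlabelled or labelled by an assignment $y=a$, and each path from source to sink
assigns every variable exactly once. These paths are the solutions. \emph{Domain
consistency}, that is, removing the values that belong to no solution, is
obtained in linear time by deleting the arcs that violate the domains and
computing reachability.

A diagram on $\X=x_1\dots x_n$ is \emph{ordered} if its nodes form layers
$0,\dots,n$ and the arcs entering layer $t$ come from layer $t-1$ and assign
$x_t$. Its \emph{width} is the size of its largest layer. A \regular{} constraint
with $\omega$ states, deterministic or not, unrolls into an ordered diagram of
width at most $\omega$.

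For lower bounds we use a more general representation. A \emph{DNNF} is an
and/or circuit with leaves $y=a$ in which the inputs of each and-gate involve
disjoint sets of variables~\cite{Darwiche}. Every diagram converts to a DNNF of
linear size. We need the following result of Bova et al.~\cite{BCMS}:
\begin{quote}
($\ast$) For infinitely many $V$, there is a CNF formula with $V$ variables and
$O(V)$ clauses all of whose DNNFs have size $2^{\Omega(V)}$.
\end{quote}

\paragraph{Time-series constraints}
The \emph{signature} of an integer sequence is the word over $\{\lt,\eq,\gt\}$
that compares consecutive elements. An \emph{occurrence} of a pattern is a factor
whose signature matches the pattern. It is \emph{maximal} if no longer occurrence
contains it. After trimming its ends, which leaves it non-empty, one computes a
\emph{feature}: the constant $1$ (\texttt{one}), the length (\texttt{width}), the
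sum (\texttt{surf}), the maximum (\texttt{max}) or the minimum (\texttt{min}).
The \texttt{Sum} aggregator adds the features of all maximal
occurrences~\cite{BCDS,BCQR}.

Over a finite set of values these sums are regular functions. Indeed, credit
\texttt{width} and \texttt{surf} position by position, and the other features to
one distinguished position of the occurrence. The amount received by a position
is bounded, and is determined by its value and by regular properties of the two
sides.

\section{Function Properties}\label{sec:prop}

Fix a regular function $f$, given by $(M,\eta,\gamma)$. All constants below,
including the degrees of polynomials, may depend on it. An element $e\in M$ is
\emph{idempotent} if $ee=e$.

\begin{definition}[link]\label{def:link}
A \emph{link} from an idempotent $e$ to an idempotent $e'$ consists of two
\emph{senders} $S_b=p_bu_b$, two \emph{receivers} $T_b=v_bq_b$, where
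$b\in\{0,1\}$, and a word $c$, such that
\begin{enumerate}
\item[\upshape(L1)] $\sm{S_0}=\sm{S_1}$, $\sm{T_0}=\sm{T_1}$, $\eta(S_0)=e$,
$\eta(T_0)=e'$, $|u_0|=|u_1|$, $|v_0|=|v_1|$;
\item[\upshape(L2)] $\eta(u_b)e=\eta(u_b)$, $e\eta(c)e'=\eta(c)$ and
$e'\eta(v_b)=\eta(v_b)$;
\item[\upshape(L3)] $f(u_1cv_0)$ differs from $f(u_0cv_0)$ and from $f(u_1cv_1)$.
\end{enumerate}
The \emph{length} of the link is $|u_0cv_0|$.
\end{definition}

By (L1), a window containing a whole sender cannot tell which of the two it is,
and likewise for receivers. By (L2), senders and receivers can be inserted next
to $c$ without changing any image. By (L3), a window that starts inside a sender
and ends inside a receiver can react to both. Note that (L3) forces $u_0\neq u_1$
and $v_0\neq v_1$, so these words are non-empty.

\begin{definition}[types]
A \emph{cycle} is a sequence of $k\geq1$ links
$e_0\to e_1\to\dots\to e_k=e_0$, all of the same length. The function $f$ has
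\emph{type~I} if it has no link, \emph{type~II} if it has a link but no cycle,
and \emph{type~III} if it has a cycle.
\end{definition}

\begin{example}[continuation of Example~\ref{ex:intro}]\label{ex:types}
Let $f$ be the indicator function of the pattern, and $M$ its syntactic monoid.
In any link, some word $u_bcv_{b'}$ matches the pattern by (L3). By (L2), so does
$u_b\,SS\,c\,TT\,v_{b'}$ for any sender $S$ and receiver $T$.
\begin{itemize}
\item For \texttt{Plateau}, both senders therefore lie in $\eq^*$. Then
$u_0=u_1$, which is impossible. The type is~I.
\item For \texttt{Peak}, there is a link from $\eta(\lt)$ to $\eta(\gt)$ with
$p_b=\lt$, $u_0=\eq\lt$, $u_1=\lt\lt$, $c=\lt\gt$, $v_0=\gt\gt$, $v_1=\gt\eq$ and
$q_b=\gt$. In any link, $u_b$ above starts with $\lt$, so $S_b$ contains $\lt$.
As $S_bS_b$ is a factor of a peak, $S_b$ contains no $\gt$. Symmetrically,
$T_{b'}$ contains $\gt$. Hence $\lt S_b\lt\gt$ is a peak and
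$\lt T_{b'}\lt\gt$ is not. So no link starts where a link ends, and the type
is~II.
\item For \texttt{IncSeq}, the same senders with $c=q_b=\lt$, $v_0=\lt\lt$ and
$v_1=\lt\eq$ give a link from $\eta(\lt)$ to itself. The type is~III.
\end{itemize}
\end{example}

\begin{example}[parity]\label{ex:parity}
The parity of a binary word has type~III: take $M=\mathbb{Z}/2\mathbb{Z}$,
$p_b=u_b=v_b=q_b=b$, and $c$ empty. On its own, a sliding parity constraint is a
system of linear equations, and is therefore tractable.
\end{example}

\section{Sliding Automaton Constraints}\label{sec:slide}

\begin{definition}
Let $\X=x_1\dots x_n$ be variables over $\Sigma$, let $1\leq m\leq n$, and let
$\R=r_1\dots r_{n-m+1}$ be integer variables. The constraint $\slide(m,\X,\R)$
holds iff $r_i=f(x_i\dots x_{i+m-1})$ for all $i$.
\end{definition}
The window size and the domains of all variables are part of the input.

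\begin{theorem}[trichotomy]\label{thm:main}
The type of a regular function $f$ is computable from $(M,\eta,\gamma)$. Let $f$
be fixed, and let $\B$ be an ordered diagram of width $\omega$ on $\X$, given as
input.
\begin{enumerate}
\item If $f$ has type~I, domain consistency can be enforced in polynomial time on
the conjunction of $\B$ with any set of constraints $r=f(x_i\dots x_j)$, each
with its own result variable. Moreover, for any domains, the words $\X$ that
satisfy $\B\wedge\slide(m,\X,\R)$ form an ordered diagram of width
$(m\omega)^{O(1)}$.
\item If $f$ has type~I or~II, then $\B\wedge\slide(m,\X,\R)$ has a diagram of
size $n(m\omega)^{O(1)}$, computable in polynomial time. So domain consistency
takes polynomial time.
\item If $f$ has type~II or~III, there is a fixed automaton $\mathcal{A}$ for
which satisfiability of
$\regular(\X,\mathcal{A})\wedge\slide(m_1,\X,\R_1)\wedge\slide(m_2,\X,\R_2)$ is
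NP-complete. Moreover, for infinitely many $m$ and suitable domains, every
ordered diagram for the words satisfying $\slide(m,\X,\R)$ has width
$2^{\Omega(m)}$.
\item If $f$ has type~III, there is a fixed automaton $\mathcal{A}$ for which
satisfiability of $\regular(\X,\mathcal{A})\wedge\slide(m,\X,\R)$ is NP-complete.
Moreover, for infinitely many $m$ and some $n=O(m^2)$, every DNNF for this
conjunction, and hence every diagram, has size $2^{\Omega(m)}$.
\end{enumerate}
\end{theorem}

The size bounds are unconditional and separate the three types. So the type
depends only on $f$, and not on its presentation. Items~1 and~2 are proved in
Sections~\ref{sec:ends}--\ref{sec:reform}, items~3 and~4 in
Section~\ref{sec:lower}, and computability in Appendix~\ref{app:decide}.

\subsection{Separating the Two Ends of a Window}\label{sec:ends}

\paragraph{Intuition}
Split the sequence into a few pieces and guess the summary of each. A window
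then depends only on the two pieces in which it starts and ends. If it depends on
just one of them, that piece can check it alone. We show that, for well-chosen
pieces, a link is the only obstacle.

A non-empty factor $z$ at a given place in a word is \emph{flanked} if its image
$e$ is idempotent, and $z$ is immediately preceded by two consecutive factors of
image $e$ and immediately followed by two more. The next lemma is a weak form of
Simon's factorisation forest theorem~\cite{Simon}.

\begin{lemma}\label{lem:ramsey}
For every morphism into a finite monoid there is a constant $C$ such that every
word is a product of at most $C$ factors, each of which is a single letter or is
flanked in that word.
\end{lemma}
\begin{proof}
Take such a factorisation with as few factors as possible. Colour each pair of
boundaries by the image of the word between them. If there are enough factors,
Ramsey's theorem gives boundaries $t_1<\dots<t_7$ all of whose pairs have the
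same colour $e$. Then $ee=e$, and the word between $t_3$ and $t_5$ is flanked. It
consists of at least two factors, and merging them contradicts minimality.\qed
\end{proof}

\begin{definition}[sketch]
A \emph{sketch} partitions an interval of positions into intervals, called
\emph{pieces}, and gives for each piece the summary of some word of that length.
A word \emph{fits} the sketch if its factor on each piece has the given summary.
\end{definition}

Consider a window whose first letter lies in a piece $P$ and whose last letter
lies in a later piece $P'$. On the words that fit the sketch, its value is a
function $\Phi(z,z')$ of the contents $z$ of $P$ and $z'$ of $P'$. Here $z$ and
$z'$ range independently over all words with the prescribed summaries. The window
is \emph{one-sided} if $\Phi$ depends on at most one argument. Its \emph{owner}
is then $P'$ if $\Phi$ depends on $z'$, and $P$ otherwise. If $P$ or $P'$ is a
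single position, the window contains it entirely and is one-sided.

These notions can be computed in polynomial time. Indeed, $\Phi(z,z')$ is
determined by the summaries of the suffix of $z$ and of the prefix of $z'$ that
lie in the window. The possible summaries of this suffix are the $\beta$ of the
right length such that $\alpha\beta=\sm{z}$ for some summary $\alpha$, and
similarly for the prefix. Thus the value of a one-sided window can be computed
from the sketch and the summary of its part in its owner.

\begin{lemma}\label{lem:link}
Suppose that $P$ and $P'$ have idempotent images $e$ and $e'$. Suppose also that,
in some word fitting the sketch, the factor between them is $E_1E_2\,w\,E'_2E'_1$,
where $E_1,E_2$ have image $e$ and $E'_1,E'_2$ have image $e'$. If a window from
$P$ to $P'$ is not one-sided, there is a link from $e$ to $e'$ whose length is
the size of this window.
\end{lemma}
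\begin{proof}
Choose $z'_0$ such that $\Phi(\cdot,z'_0)$ is not constant, and $z_1$ such that
$\Phi(z_1,\cdot)$ is not constant. Then choose $z_0$ and $z'_1$ such that
$\Phi(z_0,z'_0)$ and $\Phi(z_1,z'_1)$ both differ from $\Phi(z_1,z'_0)$. Write
$z_b=p_by_b$ and $z'_b=y'_bq_b$, where $y_b$ and $y'_b$ are the parts inside the
window. Put
\[
u_b=y_bE_1,\qquad c=E_2\,w\,E'_2,\qquad v_b=E'_1y'_b .
\]
The senders are $z_bE_1$ and the receivers are $E'_1z'_b$, which gives (L1).
Idempotency gives (L2). Finally $f(u_bcv_{b'})=\Phi(z_b,z'_{b'})$, which gives
(L3).\qed
\end{proof}

\subsection{A Propagator for Arbitrary Windows}\label{sec:any}

We prove the first claim of item~1. The algorithm keeps a small representative
family of partial solutions, a technique due to Monien~\cite{Monien}. It suffices
to decide satisfiability, since each value can then be tested by assigning it.
We absorb the domains of $\X$ into $\B$. Let $C$ be given by
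Lemma~\ref{lem:ramsey} for $\eta$.

A \emph{certificate at $t$}, for $1\leq t\leq n$, consists of a node in layer $t$
of $\B$ and a sketch of $[1,n]$ with at most $2C$ pieces, one of which ends at
$t$. We require that every constrained window containing both $t$ and $t+1$ be
one-sided. The pieces within $[1,t]$ are the \emph{left} pieces. All certificates
can be listed in polynomial time. A word $u$ of length $t$ \emph{meets} a
certificate if
\begin{itemize}
\item it fits the left pieces and labels a path from the source to the node;
\item it gives an allowed value to each constrained window that lies in $[1,t]$,
and to each one that contains $t$ and $t+1$ and is owned by a left piece.
\end{itemize}
This too can be tested in polynomial time.

\begin{lemma}\label{lem:exchange}
Let $f$ have no link and let $uv$ be a solution with $|u|=t$. There is a
certificate at $t$, met by $u$, such that $u'v$ is a solution for every $u'$
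meeting it.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ramsey} separately to $u$ and to $v$, and record the
summaries of the factors. Take the node in layer $t$ of a path for $uv$. Consider
a window starting in $u$ and ending in $v$. If one of its end pieces is a letter,
it is one-sided. Otherwise its first piece is flanked within $u$ and its last
piece is flanked within $v$, so it is one-sided by Lemma~\ref{lem:link}. Thus we
have a certificate, and $u$ meets it.

If $u'$ meets it too, then $u'v$ is accepted by $\B$ and fits the sketch. Windows
inside $v$, and crossing windows owned by a piece of $v$, keep their values. The
other windows have allowed values because $u'$ meets the certificate.\qed
\end{proof}

Let $F_0$ contain only the empty word. For $t=1,\dots,n$, build $F_t$ by
selecting, for each certificate at $t$, one word of $F_{t-1}\Sigma$ that meets
it, if there is one. Each $F_t$ has polynomial size. By Lemma~\ref{lem:exchange}
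and induction, if a solution exists then some solution has a prefix in $F_t$.
Every word of $F_n$ is a solution. So the instance is satisfiable iff $F_n$ is
non-empty.\qed

\subsection{A Polynomial-Size Reformulation}\label{sec:reform}

We prove item~2. Assume that $f$ has no cycle. Put $H=|M|+1$, and let $C$ be given
by Lemma~\ref{lem:ramsey} for the morphism from $(\Sigma^H)^*$ to $M^H$ that
applies $\eta$ to each coordinate.

Append fewer than $Hm$ dummy variables so that the length is a multiple of $Hm$.
Extend $\B$ to accept any values for them, and create no result variable for the
new windows. The labels of the arcs assigning dummy variables are erased at the
end. Write the sequence in \emph{rows} of $m$ variables, and group the rows into
consecutive \emph{bands} of $H$ rows.

\begin{definition}[cut]
A \emph{cut} of a band consists of:
\begin{itemize}
\item a partition of the $m$ columns into at most $C$ intervals, called
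\emph{strips};
\item a sketch of the band whose pieces are the intersections of a row and a
strip;
\item a node of $\B$, in the appropriate layer, at each boundary of a piece;
\item for each strip, a \emph{level} $h\in[1,H-1]$ such that every window of size
$m$ from the piece of row $h$ to the piece of row $h+1$ in this strip is
one-sided.
\end{itemize}
In a strip of level $h$, the pieces of rows $1,\dots,h$ are \emph{upper} and the
others are \emph{lower}.
\end{definition}

A band has $(m\omega)^{O(1)}$ cuts, which can be listed in polynomial time.
Consider a window of size $m$ inside a band. If it starts in the first column of
a strip, it is a union of pieces. Otherwise it ends in the same strip, one row
below its start.

\begin{lemma}\label{lem:cut}
For every assignment of a band and every path of $\B$ reading it, there is a cut
whose sketch the assignment fits and whose nodes lie on the path.
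\end{lemma}
\begin{proof}
Read the band as a word of $m$ columns, and take the strips from
Lemma~\ref{lem:ramsey}. Record the actual summaries and nodes. In a strip with a
single column, any level will do.

In a flanked strip, the pieces have idempotent images $e_1,\dots,e_H$, and each
piece is flanked within its own row. Suppose that no level is valid. For each
$h<H$, the factor between the pieces of rows $h$ and $h+1$ starts with the right
flanks of the former and ends with the left flanks of the latter. So
Lemma~\ref{lem:link} gives a link $e_h\to e_{h+1}$ of length $m$. Since $H>|M|$,
two of the $e_h$ are equal, and we obtain a cycle. This is a contradiction.\qed
\end{proof}

\paragraph{Zones}
Suppose that a cut $\kappa_s$ is chosen for each band $s=1,\dots,B$. For
$0\leq s\leq B$, \emph{zone} $s$ consists of the lower pieces of band $s$ and the
upper pieces of band $s+1$, where these bands exist. We assign each result
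variable to one zone, according to its window.
\begin{enumerate}
\item A window that overlaps bands $s$ and $s+1$ goes from the last row of the
former to the first row of the latter. Both its end pieces are in zone $s$, and
we assign it to that zone.
\item A window inside band $s$ that is a union of pieces has a value determined
by $\kappa_s$. We assign it to zone $s$.
\item Any other window lies inside a band and goes from a row $h$ to row $h+1$
within one strip. If $h$ is not the level of the strip, its two end pieces are in
the same zone, and we assign it there. If $h$ is the level, the window is
one-sided, and we assign it to the zone of its owner.
\end{enumerate}
The variables of zone $s$ depend only on $\kappa_s$ and $\kappa_{s+1}$. Assume
that the sequence fits all the sketches. Then the value of each window of zone
$s$ is determined by these two cuts and by the summaries of those of its end
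parts that lie in zone $s$.

\paragraph{Sweeping a zone}
For each pair $(\kappa_s,\kappa_{s+1})$ giving the same node of $\B$ at their
common boundary, we build a diagram on the variables of zone $s$. It reads the at
most $2H$ rows in parallel, column by column, in the way cycle-bounded channel
machines are analysed in~\cite{BMOW}.

A node of this diagram stores the current column boundary. For each piece of the
zone being read, it also stores a triple $(\alpha,\beta,\nu)$. Here $\alpha$ is
the summary of the part already read, $\beta$ is a guess for the summary of the
rest, and $\nu$ is a node of $\B$. We require $\alpha\beta$ to be the summary
prescribed for the piece.
\begin{itemize}
\item A piece starts with $\alpha$ the summary of the empty word and with $\nu$
the node prescribed at its left boundary.
\item Reading a letter $a$ replaces $(\alpha,\beta,\nu)$ by
$(\alpha\sm{a},\beta',\nu')$, where $\beta=\sm{a}\beta'$ and $\B$ has an arc from
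$\nu$ to $\nu'$ labelled by $a$.
\item The piece must end at the node prescribed at its right boundary.
\end{itemize}
At the end of a piece $\beta$ has length $0$. By backward induction, every guess
$\beta$ on a complete path is correct, and the piece has its prescribed summary.

Before reading a column, the diagram assigns the result variables of the zone
whose windows start in that column. Each end part that it needs is a whole piece,
or has one of the stored $\alpha$ or $\beta$ as its summary. So the values to
assign can be computed. Each step assigns at most $4H$ variables, and the whole
diagram has size $(m\omega)^{O(1)}$.

\paragraph{Assembling the zones}
Create one node for each band $s$ and each cut $\kappa_s$ of it. Join $\kappa_s$
to $\kappa_{s+1}$ by the diagram just built. Zone $0$ joins the source to the
cuts of band~$1$ that start at the source of $\B$. Zone $B$ joins the cuts of
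band $B$ that end at the sink of $\B$ to the sink. The total size is
$n(m\omega)^{O(1)}$.

A path from source to sink chooses one cut per band, so it assigns each variable
exactly once. Each piece is checked in its own zone. Hence the sequence fits all
the sketches and is accepted by $\B$, and therefore all result values are
correct. Conversely, Lemma~\ref{lem:cut} gives a path for every solution. This
proves item~2.\qed

\paragraph{The ordered diagram for type I}
If there is no link at all, Lemma~\ref{lem:cut} holds with $H=2$, by the same
proof. Pad the sequence to at least two full rows, and guess a cut for every pair
of consecutive rows. Each window lies in such a pair, where it is a union of
pieces or is one-sided.

Now read the sequence from left to right. Store the current node of $\B$, the at
most two cuts involving the current row, and the pair $(\alpha,\beta)$ for the
current piece of each. Test a union of pieces against its domain when its cut is
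guessed, and test any other window while reading its owner. Finally, remove the
dummy layers by merging the nodes of layer $n$ that reach the sink and deleting
the others. The width is $(m\omega)^{O(1)}$, which completes item~1.\qed

\subsection{Lower Bounds}\label{sec:lower}

The reductions copy a truth assignment from row to row and check one clause at a
time, as in~\cite{SLIDE}. Our task is to do this with an arbitrary link or cycle.

\paragraph{Encoding bits}
Take a cycle, with links indexed modulo $k$. Let $\mu$ be their common length and
$c_j$ the middle word of the link $e_j\to e_{j+1}$. Let $K$ be an integer larger
than the absolute values of all the differences in (L3). Let $T_b$ be the
receivers of the link entering $e_j$, and $S_b$ the senders of the link leaving
$e_j$. All four have image $e_j$. Define the \emph{units}
\[
U_j(b)=T_b\,(S_0T_0)^{h_j-1}\,S_b\qquad(b\in\{0,1\}),
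\]
where the $h_j$ are positive multiples of $K$, chosen so that all units have the
same length $\ell$. Note that $U_j(0)\neq U_j(1)$. A bit string
$\beta=\beta_1\dots\beta_N$ is encoded by the \emph{row}
$U_j(\beta)=U_j(\beta_1)\dots U_j(\beta_N)$.

For a single link $e_0\to e_1$, define $U_0$ and $U_1$ in the same way, using the
senders in both roles for $U_0$ and the receivers in both roles for $U_1$.

\begin{lemma}\label{lem:gate}
In $U_j(\beta)\,c_j\,U_{j+1}(\beta')$, with $|\beta|=|\beta'|=N$, consider the
window that starts with the suffix $u_{\beta_i}$ of unit $i$ of the first row and
ends with the prefix $v_{\beta'_{i'}}$ of unit $i'$ of the second. Its position
does not depend on $\beta$ and $\beta'$, and its size is $\mu+(N-i+i'-1)\ell$.
There is a domain for its result that allows $\beta_i=\beta'_{i'}$ and forbids
$(\beta_i,\beta'_{i'})=(1,0)$, whatever the other bits are.
\end{lemma}
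\begin{proof}
The window is $u\,W\,c\,W'\,v$, where $u=u_{\beta_i}$, $c=c_j$,
$v=v_{\beta'_{i'}}$, and $W$ and $W'$ consist of $N-i$ and $i'-1$ units. This
gives its position and size. Expand its value with~\eqref{eq:split}. By (L2), the
images to the left and right of $u$, $c$ and $v$ are the same as in $ucv$. So
these three factors contribute $f(ucv)$ in total.

Also by (L2), each sender or receiver $Z$ in $W$ contributes
$\gamma(\eta(u),Z,\eta(cv))$. By (L1), this does not depend on the bit that $Z$
encodes. A unit contains $h_j$ senders and $h_j$ receivers, so it contributes a
multiple of $K$. The same holds in $W'$. Hence the value of the window is
congruent to $f(ucv)$ modulo $K$.

Allow exactly the values congruent to $f(u_0cv_0)$ or to $f(u_1cv_1)$. By (L3)
and the choice of $K$, this excludes the pair $(1,0)$.\qed
\end{proof}

We call such a restricted window a \emph{gate}. All other windows keep their full
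domains. Two gates, from bits $a,1-a$ to bits $a',1-a'$ respectively, are
satisfied iff $a=a'$.

\paragraph{Encoding clauses}
Take a CNF formula with $V$ variables and $P\geq2$ clauses. The \emph{record} of
a clause has one group of six bits per variable. The first two are \emph{data}
bits, holding a truth value and its complement. The other four are \emph{control}
bits. They tell whether the variable occurs positively in the clause, whether it
occurs negatively, whether the group ends the record, and whether it ends the
row.

A finite automaton can check that the data bits of each group are complementary
and that each record contains a true literal. Therefore the words
\[
U_0(\beta^0)\,c_0\,U_1(\beta^1)\,c_1\cdots U_j(\beta^j),
\]
in which each $\beta^i$ is a row of records passing these checks, form a regular
language. It depends only on the cycle. For a single link we use the same
language with exactly two rows. Let $\mathcal{A}$ recognise it.

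We use singleton domains to fix the control units and the words $c_i$, and leave
the data units free. Units have a fixed length, and the control bits mark the end
of each row. So, by induction from the left, any word in these domains that is
accepted by $\mathcal{A}$ has the intended layout.

\paragraph{Proof of item 4}
Use $P$ rows with one record each, so that $N=6V$, and put $m=\mu+(N-1)\ell$.
Place a gate from each data bit to the bit with the same index in the next row.
All gates have size $m$. They hold iff all rows carry the same truth assignment,
and $\mathcal{A}$ checks that this assignment satisfies every clause. This proves
NP-hardness, and membership in NP is clear.

Now apply the construction to a formula from ($\ast$). Then $m=\Theta(V)$ and
$n=O(m^2)$. Take a DNNF for the conjunction, and replace by false each leaf that
violates the chosen domains. For each variable of the formula, pick a position of
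its first data unit in the first row at which $U_0(0)$ and $U_0(1)$ differ.
Replace the leaves for these two letters at that position by the corresponding
literals, and the leaves for other letters there by false. Replace all remaining
leaves by true. These are the conditioning and projection operations
of~\cite{Darwiche}. They produce a DNNF for the formula without increasing the
size, which is therefore $2^{\Omega(m)}$.\qed

\paragraph{Proof of item 3}
Use one link and two rows, each containing all $P$ records, so that $N=6VP$. Put
\[
m_1=\mu+(N-1)\ell,\qquad m_2=m_1+6V\ell .
\]
From each data bit $i$ of the first row, place a gate of size $m_1$ to bit $i$ of
the second row. Place also a gate of size $m_2$ to bit $i+6V$, when it exists.
Record $p$ of the first row must then carry the same assignment as records $p$
and $p+1$ of the second. So all records carry the same assignment, and
NP-completeness follows as before.

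For the width, use two rows of $N=2V$ data bits, with gates from bit $i$ to
bit~$i$, of size $m=\Theta(V)$. Let $\beta$ and $\beta'$ range over the $2^V$
strings made of complementary pairs. The word $U_0(\beta)\,c_0\,U_1(\beta')$
satisfies the gates iff $\beta=\beta'$. In an ordered diagram, the paths of these
$2^V$ solutions must therefore be at distinct nodes after the first row.\qed

\subsection{Application to Time-Series Constraints}

The checker of~\cite{BCQR} obtains the value of a window $g$ from those of a
prefix, a suffix and the whole sequence. Let us call a word $g$ a
\emph{separator} if their equation holds in every context:
\begin{equation}\label{eq:sep}
f(g)=f(\alpha g)+f(g\beta)-f(\alpha g\beta)\qquad\text{for all }\alpha,\beta\in\Sigma^*.
\end{equation}

\begin{theorem}\label{thm:sep}
Let $f$ be regular with a separator $g$. If $f(\alpha g)$ is not determined by
$|\alpha|$, and $f(g\beta)$ is not determined by $|\beta|$, then $f$ has
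type~III.
\end{theorem}
\begin{proof}
Choose $\alpha_0,\alpha_1$ of equal length with $f(\alpha_0g)\neq f(\alpha_1g)$,
and $\beta_0,\beta_1$ of equal length with $f(g\beta_0)\neq f(g\beta_1)$. Let $e$
be an idempotent in the minimal ideal of the semigroup $\eta(\Sigma^+)$, and let
$E$ be a word of image $e$. Then $e\,\eta(\Sigma^*)\,e$ is a finite group with
identity $e$. Let $\pi$ be its order. The words $A_b=(E\alpha_bgE)^\pi$ and
$B_b=(Eg\beta_bE)^\pi$ have image $e$. Put $c=E$ and
\[
S_b=EA_{1-b}A_bE,\quad u_b=\alpha_bgEE,\quad
T_b=EB_bB_{1-b}E,\quad v_b=EEg\beta_b .
\]
In $\gamma(\lambda,S_b,\rho)$, both $A_0$ and $A_1$ are evaluated between
$\lambda e$ and $e\rho$, whatever their order. So $\sm{S_0}=\sm{S_1}$, and
likewise $\sm{T_0}=\sm{T_1}$. This gives (L1), and (L2) is immediate.
Applying~\eqref{eq:sep} twice,
\[
f(u_bcv_{b'})=f(\alpha_bg)+f(gE^5g)+f(g\beta_{b'})-2f(g),
\]
which gives (L3). We have a link from $e$ to $e$.\qed
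\end{proof}

\begin{corollary}\label{cor:sum}
Let $\Sigma=\{1,\dots,d\}$ with $d\geq3$. For each of the $22$ patterns and each
of the five features in Table~1 of~\cite{BCQR}, the \texttt{Sum} of the feature
over the maximal occurrences has type~III.
\end{corollary}
\begin{proof}
We use three facts, which can be read off that table.
\begin{itemize}
\item No word of any pattern contains $\lt\eq\gt\eq\lt$.
\item Each pattern occurs in some word $w$ over $\{1,2,3\}$.
\item No word of any pattern starts or ends with $\eq$, except for
\texttt{Steady} and \texttt{SteadySeq}, whose words contain only $\eq$.
\end{itemize}
Let $g_0=122112$ and $g=g_0g_0$. By the first fact, no occurrence contains a copy
of $g_0$.

Consider an occurrence $o$ in $\alpha g\beta$. If some occurrence containing $o$,
possibly $o$ itself, meets $\alpha$, then $o$ ends before the end of the first
$g_0$. If some occurrence containing $o$ meets $\beta$, then $o$ starts after the
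start of the second $g_0$. These cases exclude each other, so assume by symmetry
that the second fails. Then $o$ is a maximal occurrence in $\alpha g\beta$ iff it
is one in $\alpha g$. Also, it is a maximal occurrence in $g\beta$ iff it is one
in $g$. Summing over $o$ gives~\eqref{eq:sep}.

Every maximal occurrence contributes at least $1$. So $f(\alpha g)\geq k$ for
$\alpha=(wg)^k$. On the other hand, $f(\alpha g)=f(g)$ for every $\alpha\in1^*$.
For \texttt{Steady} and \texttt{SteadySeq}, use instead a word $\alpha$ that
alternates $1$ and $2$ and ends with $2$. Hence $f(\alpha g)$ is not determined
by $|\alpha|$. The argument for $\beta$ is symmetric, and Theorem~\ref{thm:sep}
applies.\qed
\end{proof}

The constraint of~\cite{BCQR} exposes only the minimum $\mathit{low}$ and the
maximum $\mathit{up}$ of the results. Item~2 of Theorem~\ref{thm:main} carries
over to that form: store the running minimum and maximum in each node, at the
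cost of a factor $O(m^2)$. For three of the features, hardness carries over as
well, with a diagram in place of the fixed automaton.

\begin{corollary}\label{cor:up}
Let $f$ be as in Corollary~\ref{cor:sum}, with feature \texttt{one}, \texttt{max}
or \texttt{min}. Given $m$, an integer $\mathit{up}$ and an ordered diagram of
bounded width, it is NP-hard to decide whether the diagram accepts a word all of
whose windows of size $m$ have value at most $\mathit{up}$.
\end{corollary}
\begin{proof}
Keep $g$ and $w$ as above. We have $f(gzg)\geq k$ for $z=(wg)^k$. If $z$ is
constant, or alternating for the two steady patterns, the maximal occurrences in
$gzg$ have boundedly many possible starts, so $f(gzg)$ is bounded. Hence there
are words $A$ and $B$ of the same length $\ell$, both ending with $g$, such that
$\delta=f(gB)-f(gA)>0$.

Consider a word in $g\{A,B\}^*$, and let $m=|g|+k\ell$ with $k\geq2$. Call a
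window \emph{aligned} if it is preceded by a multiple of $\ell$ letters.
By~\eqref{eq:sep}, an aligned window has value $\theta_k+\delta t$, where $t$
counts the factors $B$ after its initial $g$ and $\theta_k$ depends only on $k$.
Any other window shares with the preceding aligned window a factor that starts
and ends with $g$ and misses $\ell$ letters of each. By~\eqref{eq:sep} again,
their values differ by at most a constant $\Delta$.

Choose $q$ with $q\delta>\Delta$, and encode the bits $0$ and $1$ by $A^q$ and
$B^q$. Given a CNF formula with $V$ variables, the diagram reads $g$ and then one
row per clause. A row has four bits $a,1-a,1-a,a$ for each variable, and the
diagram checks that these truth values satisfy the clause. This needs bounded
width. Put $k=4Vq$ and $\mathit{up}=\theta_k+2Vq\delta+\Delta$.

If all rows are equal, every aligned window has $t=2Vq$, so the bound holds
everywhere. Suppose that two consecutive rows differ on a variable. Then one of
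the aligned windows that follow the first or the third bit of its group has
$t=(2V+1)q$, and the bound fails. So the instance has a solution iff the formula
is satisfiable.\qed
\end{proof}

In contrast, the maximum aggregator, which was left open in~\cite{BCQR}, can lead
to the easiest type.

\begin{proposition}
A finite-state function with $f(v)\leq f(uvw)$ for all words $u,v,w$ has type~I.
\end{proposition}
\begin{proof}
In a link, $f(c)\leq f(u_bcv_{b'})\leq f(S_bcT_{b'})=f(c)$, since $S_bcT_{b'}$ and
$c$ have the same image. This contradicts (L3).\qed
\end{proof}
One example, over $\{1,\dots,d\}$, is the height of the highest peak, taken to be
$0$ when there is no peak.

\subsubsection{Synthesis}
Table~\ref{tab:summary} collects the results of Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccc}\toprule
 & type I & type II & type III\\\midrule
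witness & no link & link, no cycle & cycle\\
one window size & polynomial & polynomial & NP-hard\\
two window sizes & polynomial & NP-hard & NP-hard\\
arbitrary windows & polynomial & NP-hard & NP-hard\\\midrule
ordered diagram, one size & polynomial & $2^{\Omega(m)}$ & $2^{\Omega(m)}$\\
any diagram, one size & polynomial & polynomial & $2^{\Omega(m)}$\\\midrule
the window matches & \texttt{Plateau} & \texttt{Peak} & \texttt{IncSeq}\\\bottomrule
\end{tabular}
\smallskip
\caption{Worst-case cost of domain consistency (top) and size of reformulations
(middle), for a fixed regular function together with a \regular{} constraint, and
with one result domain per window.}\label{tab:summary}
\end{table}

\section{Conclusion}

When a sliding automaton constraint with per-window domains is combined with a
\regular{} constraint, its complexity is governed by whether its windows can pass
a bit from one end to the other, and by whether they can do so repeatedly. The
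number of window sizes needed for NP-hardness is one or two, unless arbitrary
windows can be handled in polynomial time. The degrees of our polynomials grow
with the monoid, and we have not tried to reduce them. Two questions remain open.
One is the complexity of type~III constraints on their own. The other is the
extension to the maximum or minimum of an unbounded feature such as
\texttt{width}, which is in general not a regular function.

\begin{thebibliography}{99}
\bibitem{AR} Alur, R., Raghothaman, M.: Decision problems for additive regular
functions. In: ICALP (2013)
\bibitem{BCDS} Beldiceanu, N., Carlsson, M., Douence, R., Simonis, H.: Using
finite transducers for describing and synthesising structural time-series
constraints. Constraints 21(1) (2016)
\bibitem{BCP} Beldiceanu, N., Carlsson, M., Petit, T.: Deriving filtering
algorithms from constraint checkers. In: CP (2004)
\bibitem{BCQR} Beldiceanu, N., Carlsson, M., Quimper, C.-G., Restrepo, M.I.:
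Classifying pattern and feature properties to get a $\Theta(n)$ checker and
reformulation for sliding time-series constraints. arXiv:1912.01532 (2019)
\bibitem{BFPV} Beldiceanu, N., Flener, P., Pearson, J., Van Hentenryck, P.:
Propagating regular counting constraints. In: AAAI (2014)
\bibitem{Berger} Berger, R.: The undecidability of the domino problem. Memoirs of
the AMS 66 (1966)
\bibitem{BCH} Bergman, D., Cire, A.A., van Hoeve, W.-J.: MDD propagation for
sequence constraints. JAIR 50, 697--722 (2014)
\bibitem{SLIDE} Bessiere, C., Hebrard, E., Hnich, B., Kiziltan, Z., Walsh, T.:
SLIDE: a useful special case of the CARDPATH constraint. In: ECAI (2008)
\bibitem{BMOW} Bouyer, P., Markey, N., Ouaknine, J., Worrell, J.: The cost of
punctuality. In: LICS (2007)
\bibitem{BCMS} Bova, S., Capelli, F., Mengel, S., Slivovsky, F.: A strongly
exponential separation of DNNFs from CNF formulas. arXiv:1411.1995 (2014)
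\bibitem{Darwiche} Darwiche, A.: Decomposable negation normal form. JACM 48(4)
(2001)
\bibitem{GHLMS} Ganardi, M., Hucke, D., Lohrey, M., Mamouras, K., Starikovskaya,
T.: Regular languages in the sliding window model. arXiv:2402.13385 (2024)
\bibitem{HPRS} van Hoeve, W.-J., Pesant, G., Rousseau, L.-M., Sabharwal, A.:
Revisiting the sequence constraint. In: CP (2006)
\bibitem{MNQW} Maher, M., Narodytska, N., Quimper, C.-G., Walsh, T.: Flow-based
propagators for the SEQUENCE and related global constraints. In: CP (2008)
\bibitem{Monien} Monien, B.: How to find long paths efficiently. Annals of
Discrete Mathematics 25 (1985)
\bibitem{Parikh} Parikh, R.: On context-free languages. JACM 13(4) (1966)
\bibitem{Pesant} Pesant, G.: A regular language membership constraint for finite
sequences of variables. In: CP (2004)
\bibitem{Simon} Simon, I.: Factorization forests of finite height. Theoretical
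Computer Science 72(1) (1990)
\end{thebibliography}

\appendix

\section{Computing the Type of a Function}\label{app:decide}

Fix idempotents $e$ and $e'$. We show that the set of lengths of the links from
$e$ to $e'$ is effectively definable in Presburger arithmetic.

A link is given by nine words. The two words in each of the pairs $(p_0,p_1)$,
$(u_0,u_1)$, $(v_0,v_1)$ and $(q_0,q_1)$ have equal length, so we write each pair
on two tracks. Concatenate these four words and $c$, using five disjoint
alphabets. Annotate each letter with the images of the prefix before it and of
the suffix after it in its own word.

There are finitely many choices for the images of the nine words. Fix one that
satisfies the conditions on $\eta$ in (L1) and (L2). The correctly annotated
encodings with these images form a regular language. The length of the link, and
each of the quantities $\gamma(\lambda,S_b,\rho)$, $\gamma(\lambda,T_b,\rho)$ and
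$f(u_bcv_{b'})$, is an integer linear form in the numbers of occurrences of the
annotated letters. By Parikh's theorem~\cite{Parikh}, the set of possible vectors
of these numbers is effectively semilinear. The remaining conditions of
Definition~\ref{def:link} are equalities and disequalities between linear forms,
which proves the claim.

If there is a cycle, there is one with at most $|M|$ links. So the existence of a
link and the existence of a cycle are both expressed by computable Presburger
sentences, and are decidable.\qed

\section{When All Windows Have the Same Domain}\label{app:uniform}

\begin{proposition}
Given a regular language $L$, it is undecidable whether the constraint ``every
window of size $m$ is in $L$'', together with an arbitrary ordered diagram $\B$
of width $\omega$, always has a diagram of size polynomial in $n$ and $\omega$.
\end{proposition}
\begin{proof}
It is undecidable whether a finite set $\mathcal{T}$ of Wang tiles tiles the
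plane~\cite{Berger}. Take the alphabet $\{\#\}\cup(\mathcal{T}\times\{0,1\})$.
Let $L$ consist of the words such that
\begin{enumerate}
\item exactly one $\#$ occurs before the last letter;
\item adjacent tiles match horizontally;
\item the first and last letters are both $\#$, or are tiles that match
vertically and carry the same bit.
\end{enumerate}
Put $k=m-1$. A solution has a $\#$ at every $k$-th position. Its complete rows of
$k-1$ tiles form a tiled rectangle, and they all carry the same bits.

Suppose that $\mathcal{T}$ tiles the plane, and take a formula from ($\ast$). Put
$k=V+1$. Let $\B$ fix a tiled rectangle with one row per clause, and check each
clause on the bits of its row. This needs bounded width, and $n=O(V^2)$. As in
Section~\ref{sec:lower}, projecting on the bits of the first row shows that every
diagram has size $2^{\Omega(V)}$.

Suppose that $\mathcal{T}$ does not tile the plane. By compactness, it tiles no
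$q\times q$ square for some $q$. If $k\leq q$, read the sequence from left to
right, storing the last $m$ letters and a node of $\B$. If $k>q$ and $n>(q+2)k$,
there is no solution. In the remaining case, write the sequence on at most $q+2$
lines of length $k$. Guess the node of $\B$ and the preceding letter at the start
of each line. Then sweep the columns, checking these guesses at the ends of the
lines. Conditions~2 and~3 involve only neighbouring letters, and given
condition~3, it is enough to check condition~1 on the first line. In every case
the diagram has size $n\,\omega^{O(1)}$.\qed
\end{proof}

\end{document}
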